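\documentclass[final]{siamltex}
\usepackage{amsmath, amssymb}

\title{A Sharp Bound on the Slowdown of Axonal Delivery by Faster Renewal Motors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\capa}{\mathrm{cap}}

\begin{document}
\maketitle

\begin{abstract}
Popovic, McKinley and Reed found that raising the speed of axonal motors at fixed vesicle density lowers an upper bound for the mean time to resupply a depleted interval. We determine how far this conclusion extends, for independent vesicles at equilibrium on a line and targets made of finitely many intervals. We address three questions. (1) When do faster motors help? The true mean hitting time is nonincreasing in the speed if the target is one interval, or if the motors are finite Markov chains in detailed balance. (2) When do they hurt? If runs are anterograde at constant speed, and their duration has a density with coefficient of variation below one, then some target and vesicle density make the faster motors slower. (3) By how much? For renewal motors with at most $n$ Markov states on transport and any pause law of finite mean, a speed increase multiplies the mean hitting time by at most $Cn$, with $C$ absolute. For every fixed speed ratio, a mixture of motor types attains order $n$, and a single type attains at least order $n/\log n$.
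\end{abstract}

\section{Introduction}

A neuron makes its membrane proteins largely in the cell body, and some of them are needed far down the axon. The vesicles that carry them alternate between runs, during which a motor pulls them along a microtubule, and pauses, during which they can give up their cargo. Since a vesicle cannot run and deliver at once, one suspects that a motor can be too fast for its job. Bressloff and Newby \cite{BN} modeled the motion of one vesicle as an intermittent search for a hidden target, and computed its chance of success and its conditional mean search time.

Popovic, McKinley and Reed \cite[Section 4.3]{PMR} studied this search for the axon as a whole. Their vesicles move independently, have exponential runs and pauses, and are in Poisson equilibrium outside a depleted interval. The quantity of interest is the first time $H$ at which any vesicle is off transport in the interval. They replaced $H$ by a more tractable upper bound, and found that its mean falls when the speed rises at fixed density. The extra traffic more than repays the extra misses. We call this conclusion the \emph{speed law}. They named retrograde motion and non-exponential waiting times as features missing from their model. The shape of the target is a third, since a myelinated axon has many nodes of Ranvier.

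Later work on many searchers of bounded speed has described the first arrival when the searchers are numerous or are injected rapidly \cite{GMO,TL}. Holmes and Peres \cite{HP} study monotonicity of multiple-cover times when a whole Markov chain is sped up. In our problem only the displacement is sped up, while the switching is unchanged. The closest earlier results come from the potential theory of non-reversible chains. Huang and Mao \cite{HM} showed by a variational principle that adding an antisymmetric part to a reversible generator shortens mean hitting times from stationarity; see \cite{HKM} for diffusions. Gaudilli\`ere and Landim \cite{GL} proved a Dirichlet principle for non-reversible capacities and used it to compare capacities under a sector condition. We use both ideas. For motors with $n$ states they lead to a bound of order $n^2$ on the possible slowdown. We know of no earlier counterexample to the speed law, and no earlier bound on its failure.

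In this paper we show that the speed law can fail, and we find the exact order, $n$, of its worst failure among populations of motors that forget their past at each pause.

\subsection{Summary of Results}

Section \ref{sec:model} defines the motors and the hitting time $H_v$ at speed $v$. Throughout, $v<v'$ are two speeds and $\theta=v/v'$.

Section \ref{sec:particle} concerns one vesicle. Lemma \ref{lem:lattice} limits how close a run with $n$ Markov states can come to having its length on a lattice. It is a circular counterpart of the variance bound of Aldous and Shepp \cite{AS}, and it allows velocities of both signs. Proposition \ref{prop:compare} turns it into a comparison of the two speeds that holds for every target.

Section \ref{sec:system} concerns the whole axon. The speed law holds for the true hitting time when the target is one interval (Proposition \ref{prop:interval}), and for every target when the motors are Markov and in detailed balance (Proposition \ref{prop:markov}). The exponential runs of \cite{PMR} are a borderline case: every anterograde run-time density with a smaller coefficient of variation violates the law for some target and vesicle density (Proposition \ref{prop:regular}).

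Our main result is the following. Let $\Gamma_n(\theta)$ be the least constant such that $\E[H_{v'}]\le\Gamma_n(\theta)\,\E[H_v]$ for all targets and all finite mixtures of renewal motors with at most $n$ bound states. Put $\Delta=\min(\theta,1-\theta)$. Propositions \ref{prop:upper} and \ref{prop:lower} give absolute constants $c_1,C_1>0$ such that
\begin{equation}\label{eq:main}
c_1\Delta^2 n\ \le\ \Gamma_n(\theta)\ \le\ C_1 n\qquad\mbox{for all } n\ge 8/\Delta^2 .
\end{equation}

\section{The model and its parameters}\label{sec:model}

We work in the limit of vanishing step size, in which a bound vesicle moves continuously \cite{Brooks,PMR}. A \emph{motor} is a stationary process $(\xi_t)$ of internal states. Each state is on or off transport and has a velocity $c(\xi)$. The function $c$ is bounded, and it vanishes off transport. At speed $v$, a vesicle started at $x$ has position
\[ x+vY_t,\qquad Y_t=\int_0^t c(\xi_s)\,ds . \]

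\begin{definition}\emph{(Two kinds of motor)}
\begin{itemize}
\item[$\cdot$] For a \emph{Markov motor}, $\xi$ is an irreducible chain on a finite set, with rates $q_{jk}$ and stationary law $\pi$. It is in \emph{detailed balance} if $\pi_jq_{jk}=\pi_kq_{kj}$ for all $j,k$.
\item[$\cdot$] A \emph{renewal motor} alternates between i.i.d.\ runs on transport and i.i.d.\ pauses off transport, all independent. A run has duration $T>0$ and displacement $vZ$, and a pause has duration $U>0$. Both durations have finite means, and $r=1/(\E T+\E U)$ is the rate at which runs begin. The motor has \emph{$n$ bound states} if during a run $\xi$ is a Markov chain on $\{1,\dots,n\}$ that, from every state, is eventually absorbed in a detached state $0$. The velocities $c_1,\dots,c_n$ may have either sign, and the law of $U$ is otherwise arbitrary.
\end{itemize}
\end{definition}

\begin{definition}\emph{(The axon and its hitting time)}
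A \emph{population} consists of finitely many types of motor. At time $0$ the vesicles of type $j$ form a Poisson process on $\R$ of density $\rho_j$, and all vesicles move independently. A \emph{target} $A$ is a finite union of bounded intervals, of total length $|A|>0$. Conditionally on no vesicle being off transport in $A$ at time $0$, we let $H_v$ be the first time at which one is.
\end{definition}

When $v$ changes, the densities and the laws of the motors stay fixed, as in \cite{PMR}. Inequalities between moments are understood in $[0,\infty]$.

The motor of \cite{PMR} has one bound state, with $c=1$, unbinding rate $k_2$ and binding rate $k_1$. It is both a renewal motor and a Markov motor in detailed balance. Their axon, fed at rate $v\rho_0$, is the restriction to an interval of our system with $\rho=(1+k_2/k_1)\rho_0$. For motors with retrograde runs, working on $\R$ means that we neglect the ends of the axon.

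In \cite{PMR} the vesicles that are \emph{on} transport in $A$ are also removed at time $0$. If their mean number is $z$, the removal lowers the exponent $\Lambda_v(t)$ of Lemma \ref{lem:law} by at most $z$. It therefore multiplies $\E[H_v]$ by a factor in $[1,e^z]$. For the sparse cargo and micron-sized target of \cite{PMR}, $z\approx0.1$. In the examples that prove \eqref{eq:main}, $z\le1$.

\section{Delivery from the Particle Perspective}\label{sec:particle}

\subsection{The length swept by one vesicle}

Let $\cR_t$ be the finite set of values that $Y$ takes while off transport during $[0,t]$, and put
\begin{equation}\label{eq:S}
S_v(t)=\E\big[\,|A-v\cR_t|-|A|\,\mathbf 1\{\xi_0\mbox{ is off transport}\}\big].
\end{equation}
For a renewal motor, start a run at $x$ and let $\tau$ be the time until the next pause in $A$ begins. The following formulas are the standard ones for Poisson systems of searchers; compare \cite{Spitzer,TL}.

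\begin{lemma}\label{lem:law}
We have $\PP\{H_v>t\}=e^{-\Lambda_v(t)}$, where $\Lambda_v=\sum_j\rho_jS^{(j)}_v$ is the sum over types. For a renewal motor,
\begin{equation}\label{eq:hazard}
S_v(t)=r\int_0^t\!\!\int_A\PP_x\{\tau>s\}\,dx\,ds ,
\end{equation}
and in particular $S_v$ is concave.
\end{lemma}

\begin{proof}
Give the paths of one type the measure $dx\otimes\PP$, which is invariant under time shifts. Let $G_I$ be the set of paths that are off transport in $A$ at some time in $I$. Then $S_v(t)$ is the measure of $G_{[0,t]}\setminus G_{\{0\}}$. The number of vesicles in this set is Poisson and is independent of the number in $G_{\{0\}}$. This proves the first claim.

By invariance, $S_v(t)$ is also the measure of $G_{[0,t]}\setminus G_{\{t\}}$. A path lies in this set exactly when, at a unique time $u\in(0,t]$, it begins a run from $A$ for which $\tau>t-u$. Runs begin with intensity $r\,du\,dx$, and the motion then starts afresh. This gives \eqref{eq:hazard}.
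\end{proof}

Formula \eqref{eq:hazard} shows how speed can hurt. If runs nearly match the spacing of a periodic target, the same vesicles keep returning to it, and those that are out of phase stay out of phase. We next limit the precision of such a match.

\subsection{How regular can a run be?}

Write $\psi(y)=\min(|y|,1)$.

\begin{lemma}\label{lem:lattice}
There is an absolute constant $C_0\ge1$ such that, for every run with $n$ bound states, every $\lambda\ge0$ and every $a\in\R$,
\[ \E\big[e^{-\lambda T}\psi(aZ)^2\big]\le C_0n\,\E\big[e^{-\lambda T}(1-\cos aZ)\big]. \]
\end{lemma}

\begin{proof}
Let $h_j=\E_j[e^{-\lambda T}]>0$ and $h_0=1$. Under the probability law proportional to $e^{-\lambda T}d\PP$, the run is again a Markov chain on the same states, with rates $q_{jk}h_k/h_j$. We can also absorb $a$ into the velocities. So we assume $\lambda=0$ and $a=1$. Below, $C$ denotes absolute constants.

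Let $\phi_j=\E_j[e^{iZ}]$ and $\phi_0=1$. The backward equation is
\begin{equation}\label{eq:backward}
\sum_{k\ne j}q_{jk}(\phi_k-\phi_j)+ic_j\phi_j=0,\qquad 1\le j\le n .
\end{equation}
List the successive states of the run as $s_1,\dots,s_N=0$, put $s_0=0$, and define
\[ \cE=\E\sum_{k=1}^N|\phi_{s_k}-\phi_{s_{k-1}}|^2 . \]
The bounded martingale $e^{iY_t}\phi_{\xi_t}$ has finite variation and ends on the unit circle. Hence the terms with $k\ge2$ contribute $1-\E|\phi_{s_1}|^2$. Adding $\E|\phi_{s_1}-1|^2$ gives
\[ \cE=2\,\E[1-\cos Z]. \]

Call $j$ \emph{good} if $|\phi_j-1|\le1/2$, and \emph{bad} otherwise. Suppose that the run visits a bad state. The sequence $|\phi_{s_k}-1|$ starts at $0$ and sets at most $n$ new records. The increases in the record add up to more than $1/2$, and an increase at step $k$ is at most $|\phi_{s_k}-\phi_{s_{k-1}}|$. By the Cauchy--Schwarz inequality, the sum inside $\cE$ is then at least $1/(4n)$. Thus
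\begin{equation}\label{eq:bad}
\PP\{\mbox{the run visits a bad state}\}\le4n\cE .
\end{equation}

Let $\alpha_j\in(-\pi,\pi]$ be the argument of $\phi_j$, with $\alpha_j=0$ if $\phi_j=0$. For good $j$ and any $k$,
\begin{equation}\label{eq:taylor}
|\alpha_k-\alpha_j|\le C|\phi_k-\phi_j|,\qquad
|\alpha_k-\alpha_j-\mathrm{Im}(\phi_k/\phi_j)|\le C|\phi_k-\phi_j|^2 .
\end{equation}
When $|\phi_k-\phi_j|\le1/4$, these follow from Taylor's formula for the logarithm on $|z-1|\le3/4$. Otherwise they hold because the left sides are bounded. Divide \eqref{eq:backward} by $\phi_j$ and take imaginary parts. For good $j\ge1$ we obtain
\[ c_j=-\sum_kq_{jk}(\alpha_k-\alpha_j)+\ep_j,\qquad|\ep_j|\le C\sum_kq_{jk}|\phi_k-\phi_j|^2 . \]

Let $\zeta$ be the first time at which the run has ended or is in a bad state. Let $M$ be the compensated sum of the jumps of $\alpha_{\xi_t}$ during $(0,\zeta]$. If no bad state is visited, then $\alpha_{\xi_\zeta}=\alpha_0=0$, and so
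\[ Z=\alpha_{s_1}+M+\int_0^\zeta\ep_{\xi_t}\,dt . \]
By \eqref{eq:taylor}, each of $\E[\alpha_{s_1}^2]$, $\E[M^2]$ and $\E\int_0^\zeta|\ep_{\xi_t}|dt$ is at most $C\cE$. Since $\psi(x+y)^2\le2x^2+2|y|$, we conclude from \eqref{eq:bad} that $\E[\psi(Z)^2]\le(4n+C)\cE$.
\end{proof}

The order $n$ is correct: for an Erlang run with $n$ stages and mean length $2\pi$, we have $\E[1-\cos Z]\le2\pi^2/n$.

\subsection{Comparison of two speeds}

Let $\chi$ be an exponential random variable of mean one.

\begin{proposition}\label{prop:compare}
Let $K=43C_0n$. For every renewal motor with at most $n$ bound states, every target and every $t>0$,
\[ S_{v'}(2Kt)\ge\E[S_v(\chi t)] . \]
\end{proposition}

\begin{proof}
\emph{Step 1: a capacity.} Fix a speed $w$ and numbers $b\ge0$ and $\lambda>0$. Start a run at $x$. Let $N$ count the runs up to and including the first one that ends in $A$, and let $\Sigma$ be their total duration. Define
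\begin{equation}\label{eq:cap}
\capa_w(b,\lambda)=\int_A\Big(1-\E_x\big[(1+b)^{1-N}e^{-\lambda\Sigma};\,N<\infty\big]\Big)dx .
\end{equation}
The time $\tau$ consists of these runs and $N-1$ independent pauses. So if $b(\lambda)=1/\E[e^{-\lambda U}]-1$, then \eqref{eq:hazard} gives
\begin{equation}\label{eq:laplace}
\E[S_w(\chi/\lambda)]=\frac r\lambda\,\capa_w(b(\lambda),\lambda).
\end{equation}

On the real space $L^2(\R)$ put
\[ \cP f(x)=\E[e^{-\lambda T}f(x+wZ)],\qquad L=b\mathbf 1_{A^c}+I-\cP . \]
Let $h=1$ on $A$, and $h(x)=\E_x[(1+b)^{-N}e^{-\lambda\Sigma};N<\infty]$ off $A$. Since $\|\cP\|<1$ and $0\le h\le\sum_{k\ge0}\cP^k\mathbf 1_A$, we have $h\in L^2$. Conditioning on the first run shows that $Lh=0$ off $A$ and that $\capa=\langle Lh,\mathbf 1_A\rangle$. Let $h^*$ be the corresponding function for $L^*$, obtained by changing $Z$ to $-Z$.

\emph{Step 2: the Dirichlet principle.} We derive the form of \cite[Theorem 2.4]{GL} that we need. Write $\langle Lf,g\rangle=B(f,g)+J(f,g)$, with $B$ symmetric and $J$ antisymmetric, and abbreviate $B(f,f)$ to $B(f)$. Suppose that $f\in L^2$ equals $1$ on $A$, and put $g=h-f$. Then
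\[ \capa=\langle L(f+g),f-g\rangle=B(f)-B(g)-2J(f,g), \]
and therefore
\begin{equation}\label{eq:minmax}
\capa\le B(f)+\sup_{g=0\text{ on }A}\big\{2|J(f,g)|-B(g)\big\}.
\end{equation}
Next put $f_*=(h+h^*)/2$ and $g_*=(h-h^*)/2$. If $g=0$ on $A$, then $\langle Lh,g\rangle=\langle L^*h^*,g\rangle=0$. Subtracting and adding these equations gives $J(f_*,g)=-B(g_*,g)$ and $B(f_*,g)=-J(g_*,g)$. In particular $B(f_*,g_*)=0$. Since $\capa=\langle Lh,h\rangle=B(f_*+g_*)$, we have
\begin{equation}\label{eq:saddle}
\capa=B(f_*)+B(g_*),\qquad J(f_*,g)=-B(g_*,g)\quad\mbox{if $g=0$ on $A$}.
\end{equation}

\emph{Step 3: the two speeds.} We claim that
\begin{equation}\label{eq:capcompare}
\capa_v(Kb,K\lambda)\le K\,\capa_{v'}(b,\lambda).
\end{equation}
Primes will mark the objects belonging to the right side. Put $R=C_0n$, $W=e^{-K\lambda T}$, $W'=e^{-\lambda T}$, $q=1-\E W$ and $q'=1-\E W'$. Then $q'\le q\le Kq'$, and
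\[ B(f)=Kb\int_{A^c}f^2+q\|f\|^2+D(f),\qquad B'(f)=b\int_{A^c}f^2+q'\|f\|^2+D'(f). \]
With $y=\omega v'Z$, the forms $D,D'$ have Fourier multipliers $d,d'$, and the forms $J,J'$ have multipliers $-is,-is'$, where
\begin{align*}
d&=\E[W(1-\cos\theta y)], & s&=\E[W\sin\theta y],\\
d'&=\E[W'(1-\cos y)], & s'&=\E[W'\sin y].
\end{align*}
Let $\tilde d=\E[W'(1-\cos\theta y)]$, so that $d\le\tilde d\le d+2q$. Lemma \ref{lem:lattice} gives
\[ \E[W'\psi(y)^2]\le Rd',\qquad \E[W'\psi(\theta y)^2]\le R\tilde d . \]
Because $1-\cos y\le2\psi(y)^2$ and $\theta\psi(y)\le\psi(\theta y)\le\psi(y)$, it follows that
\begin{equation}\label{eq:sym}
d\le\tilde d\le2Rd',\qquad\theta^2d'\le2R\tilde d\le4R(d+q).
\end{equation}

For the antisymmetric parts we use
\[ |\sin\theta y-\theta\sin y|\le\psi(y)|\sin\theta y|+\psi(\theta y)|\sin y| . \]
For $|y|\ge1$ this is the triangle inequality. For $|y|\le1$ the left side is at most $\theta|y|^3/6$, and the last term is at least $\theta y^2/2$. Now write
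\[ s-\theta s'=\E[(W-W')\sin\theta y]+\E[W'(\sin\theta y-\theta\sin y)]. \]
The Cauchy--Schwarz inequality, the bound $\sin^2y\le2(1-\cos y)$, and \eqref{eq:sym} give
\begin{equation}\label{eq:skew}
|s-\theta s'|\le\sqrt{2q\tilde d}+2\sqrt{2Rd'\tilde d}\le6\sqrt{Rd'(d+q)} .
\end{equation}

We insert $f=f_*'$ in \eqref{eq:minmax}. By \eqref{eq:sym}, $\theta^2B'(g)\le5RB(g)$. So for $g=0$ on $A$, \eqref{eq:saddle}, \eqref{eq:skew} and Plancherel's theorem give
\begin{align*}
|J(f,g)|&\le\theta|B'(g_*',g)|+|J(f,g)-\theta J'(f,g)|\\
&\le\Big(\sqrt{5RB'(g'_*)}+\sqrt{36RD'(f)}\Big)\sqrt{B(g)} .
\end{align*}
The supremum in \eqref{eq:minmax} is thus at most $41R\,(B'(g_*')+D'(f))$. By \eqref{eq:sym} again,
\[ B(f)\le K\big(B'(f)-D'(f)\big)+2RD'(f). \]
Since $K=43R$, these two bounds add up to at most $K(B'(f_*')+B'(g_*'))$. This proves \eqref{eq:capcompare}.

\emph{Step 4: the pauses.} Put $z=Kb(\lambda)$. By Jensen's inequality, $\beta:=\E[e^{-2K\lambda U}]\ge(1+b(\lambda))^{-2K}\ge e^{-2z}$. Hence for integers $k\ge0$,
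\[ 1-\beta^k\le1-e^{-2zk}\le\frac{2zk}{1+zk}\le2\big(1-(1+z)^{-k}\big). \]
For $u\in[0,1]$ it follows that
\[ 1-u^2\beta^k=(1-u^2)+u^2(1-\beta^k)\le2\big(1-u(1+z)^{-k}\big). \]
Taking $u=e^{-K\lambda\Sigma}$ and $k=N-1$ in \eqref{eq:cap}, and then using \eqref{eq:capcompare}, we get
\[ \capa_v(b(2K\lambda),2K\lambda)\le2\,\capa_v(Kb(\lambda),K\lambda)\le2K\,\capa_{v'}(b(\lambda),\lambda). \]
Choose $\lambda=1/(2Kt)$. By \eqref{eq:laplace} and the concavity of $S_{v'}$,
\[ \E[S_v(\chi t)]\le\E[S_{v'}(2Kt\chi)]\le S_{v'}(2Kt). \]
\end{proof}

The whole loss in Proposition \ref{prop:compare} is a change of time scale. This matters because $S_v$ enters the law of $H_v$ through an exponent, where a constant factor could cost arbitrarily much.

\section{Delivery from the spatial system perspective}\label{sec:system}

\subsection{When faster motors deliver sooner}

We begin with the target considered in \cite{PMR}.

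\begin{proposition}\label{prop:interval}
If $A$ is an interval, then $\PP\{H_{v'}>t\}\le\PP\{H_v>t\}$ for every population and every $t$.
\end{proposition}

\begin{proof}
If $\cR_t$ is nonempty with successive gaps $g_i$, then $|A-v\cR_t|=|A|+\sum_i\min(|A|,vg_i)$. This is nondecreasing in $v$, and Lemma \ref{lem:law} applies.
\end{proof}

For other targets no such pathwise argument is available. We instead apply the variational idea of \cite{HM} to the generator of the whole population.

\begin{proposition}\label{prop:markov}
Suppose that every type is a Markov motor with at most $m$ states, $m\ge2$. Then for every target,
\[ \E[H_{v'}]\le\frac{\E[H_v]}{\sin^2(\pi/m)} . \]
If every type is in detailed balance, then $\E[H_{v'}]\le\E[H_v]$, whatever the number of states.
\end{proposition}

\begin{proof}
We first replace $\R$ by a large circle containing $A$. For one vesicle, let $\mathcal H$ be the space of real functions in $L^2(dx\otimes\pi)$ that vanish on $A\times\{\mbox{off states}\}$. Let $e$ be the indicator of the complement of that set. The motion killed on the set has a semigroup $P_t$ on $\mathcal H$ with generator $v\cA+J-B$. Here $\cA=c\,\partial_x$, and $-B$ and $J$ are the symmetric and antisymmetric parts of the switching generator compressed to $\mathcal H$. They are bounded, and $B\ge0$. Since $c=0$ in the off states, $\cA$ generates a group of isometries of $\mathcal H$, and so it is skew-adjoint.

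We have the sector inequality
\begin{equation}\label{eq:sector}
|\langle Jf,g\rangle|\le\kappa\,\langle Bf,f\rangle^{1/2}\langle Bg,g\rangle^{1/2},
\end{equation}
with $\kappa=0$ under detailed balance and with the classical constant $\kappa=\cot(\pi/m)$ in general. Indeed, the flux $\pi_jq_{jk}$ is a positive combination of simple cycles of lengths $l\le m$. On such a cycle the Fourier modes diagonalize both parts, and the ratio of the moduli of their nonconstant-mode eigenvalues is $|\cot(\pi k/l)|\le\cot(\pi/m)$. Summing over cycles and integrating in $x$ gives \eqref{eq:sector}, by the Cauchy--Schwarz inequality.

Now take any finite number of vesicles of given types, and use the same letters for the tensor products of the $\mathcal H$, $e$ and $P_t$. The generator again has the form $v\cA+J-B$, with each term a sum over vesicles. The Cauchy--Schwarz inequality preserves \eqref{eq:sector}. For $\lambda>0$ put
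\[ u=(\lambda+B)^{-1/2}e,\qquad G_v=(\lambda+B)^{-1/2}(v\cA+J)(\lambda+B)^{-1/2}. \]
The operators $G_v$, $v>0$, are skew-adjoint with a common domain, and $\|G_0\|\le\kappa$. By the spectral theorem,
\begin{align*}
\int_0^\infty e^{-\lambda t}\langle e,P_te\rangle\,dt&=\langle u,(I-G_v)^{-1}u\rangle=\langle u,(I+G_v^*G_v)^{-1}u\rangle\\
&=\sup_f\big\{2\langle u,f\rangle-\|f\|^2-\|G_vf\|^2\big\}.
\end{align*}
Since $G_v=\theta G_{v'}+(1-\theta)G_0$, convexity gives
\[ \|f\|^2+\|G_vf\|^2\le(1+\kappa^2)\big(\|f\|^2+\|G_{v'}f\|^2\big). \]
So the integral at speed $v'$ is at most $1+\kappa^2$ times the integral at speed $v$.

For one vesicle, $S_v(t)=\|e\|^2-\langle e,P_te\rangle$. Expanding the exponential in Lemma \ref{lem:law} therefore writes $\PP\{H_v>t\}$ as a positive combination of the many-vesicle quantities $\langle e,P_te\rangle$, with weights that do not depend on $v$. Hence
\[ \int_0^\infty e^{-\lambda t}\PP\{H_{v'}>t\}\,dt\le(1+\kappa^2)\int_0^\infty e^{-\lambda t}\PP\{H_v>t\}\,dt . \]
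Velocities are bounded, so for fixed $t$ these probabilities equal their values on $\R$ once the circle is large enough. Dominated convergence gives the inequality on $\R$, and we let $\lambda\downarrow0$.
\end{proof}

Detailed balance holds whenever the switching graph is a tree. This covers the motor of \cite{PMR}, and also the three-state motion of \cite{BN}, in which pauses separate anterograde and retrograde runs.

Even for the motor of \cite{PMR}, the conclusion cannot be strengthened to stochastic order. Take three nodes of length $\ell$ at $0$, $d$ and $2d$, and let $t=d(1+k_2/k_1)$, so that $Y_t/d\to1$ as $d\to\infty$. A passing vesicle detaches at each node independently, with probability $p=1-e^{-k_2\ell/v}$. For $1\le v\le2$, the starting points from which it crosses exactly one node have length $(4-v)d+o(d)$, and those from which it crosses two have length $2(v-1)d+o(d)$. With $\ep=k_2\ell$, this gives
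\[ \lim_{d\to\infty}\frac{S_v(t)}d=3vp-2(v-1)p^2=3\ep-\Big(\frac7{2v}-\frac2{v^2}\Big)\ep^2+O(\ep^3). \]
The bracket equals $48/32$ at $v=1$ and $49/32$ at $v=8/7$. So for small $\ell$ and large $d$, the faster motors are more likely to miss the deadline $t$.

\subsection{Runs that are more regular than exponential}

We now show that the law for the mean fails under any reduction of the variability of anterograde runs.

\begin{proposition}\label{prop:regular}
Consider one type of renewal motor, with $c=1$ throughout each run and any pause law. Suppose that $T$ has a density and that $\mathrm{Var}[T]<(\E T)^2$. Then for any speeds $v<v'$ there are a target $A$ and a density $\rho$ such that $\E[H_v]<\E[H_{v'}]<\infty$.
\end{proposition}

\begin{proof}
Let $\phi(\omega)=\E[e^{i\omega T}]$ and $u=\mathrm{Re}\,\phi/(1-\phi)$. The Riemann--Lebesgue lemma and a Taylor expansion give
\[ u(\infty)=0,\qquad u(0+)=\frac12\Big(\frac{\mathrm{Var}[T]}{(\E T)^2}-1\Big)<0 . \]
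Thus $u(v'\omega)>u(v\omega)$ for some $\omega>0$, since otherwise $u(\theta^{-k})\le u(\theta^k)$ for all $k$. For $\lambda>0$ put
\[ \nu(dy)=e^{-\lambda y}\,\PP\{T\in dy\},\qquad\sigma=\sum_{k\ge1}\E[e^{-\lambda U}]^{k-1}\nu^{*k}. \]
The measure $\sigma$ is finite and has a density. As $\lambda\to0$, $\int\cos(w\omega y)\,\sigma(dy)\to u(w\omega)$ for each $w>0$. Fix $\lambda$ so that this integral is larger at $w=v'$ than at $w=v$.

Let $a(x)=(1+\cos\omega x)/2$ on $[0,M]$ and $a=0$ elsewhere. As $M\to\infty$,
\[ F(y):=\frac{\int a(x)a(x+y)\,dx}{\int a(x)\,dx}\ \longrightarrow\ \frac12+\frac14\cos\omega y \]
boundedly. So we can fix $M$ such that $I(w)=\int F(wy)\,\sigma(dy)$ satisfies $I(v')>I(v)$.

For $\ep\in(0,1)$ and an integer $N$, put $x_k=kM/N$ and
\[ A=\bigcup_{k=0}^{N-1}\big[x_k,\ x_k+\ep a(x_k)M/N\big],\qquad\rho=\frac{\lambda}{r|A|}. \]
As $N\to\infty$, $\mathbf 1_A\to\ep a$ weak-$*$ in $L^\infty$. Its convolution with any fixed integrable function then converges uniformly on compact sets, by equicontinuity.

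Fix $w\in\{v,v'\}$ and start a run at $x$. Let $V_t$ count the pauses in $A$ begun by time $t$, and let $\eta=\sup_{x\in[0,M]}\E_x[V_\infty]$. On $[0,M/v]$, the renewal measure $\sum_{k\ge1}\PP\{T_1+\dots+T_k\in dy\}$ is finite and has a density. Hence $\limsup_N\eta\le C\ep$, with $C$ independent of $\ep$. Restarting at the first return gives
\[ \PP_x\{\tau\le t\}\le\eta,\qquad0\le\E_x[V_t]-\PP_x\{\tau\le t\}\le\eta^2 . \]
Let $p(t)$ be the average of $\PP_x\{\tau\le t\}$ over $x\in A$. By \eqref{eq:hazard}, $\Lambda_w(t)=\lambda t-\lambda\int_0^tp$. For $\eta\le1/2$ we may expand $\exp(\lambda\int_0^tp)$ to first order, and we obtain
\begin{align*}
\lambda\,\E[H_w]&=1+\int_0^\infty\lambda e^{-\lambda t}p(t)\,dt+O(\eta^2)\\
&=1+\frac1{|A|}\int_A\int\mathbf 1_A(x+wy)\,\sigma(dy)\,dx+O(\eta^2),
\end{align*}
with absolute implied constants. As $N\to\infty$, the middle term of the last line tends to $\ep I(w)$. It remains to choose $\ep$ small and then $N$ large.
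\end{proof}

A run that ends after two successive exponential stages satisfies these hypotheses. With exponential pauses it is a Markov motor with three states. So three states suffice to break the speed law, although by Proposition \ref{prop:markov} they cannot break it by more than a factor $4/3$.

\subsection{The size of the worst slowdown}

We now prove \eqref{eq:main}. The upper bound holds for all moments. Let $\gamma$ denote Euler's constant.

\begin{proposition}\label{prop:upper}
Let $C_1=86e^\gamma C_0$. For every population of renewal motors with at most $n$ bound states, every target, all speeds $v<v'$ and every $p>0$,
\[ \E[H_{v'}^p]^{1/p}\le C_1n\,\E[H_v^p]^{1/p}. \]
\end{proposition}

\begin{proof}
We follow the usual proof of the P\'olya--Knopp inequality \cite{HLP}. Put $F(t)=\PP\{H_v>t\}$, and sum Proposition \ref{prop:compare} over the types. Since $\E[\log\chi]=-\gamma$, Jensen's inequality gives
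\begin{align*}
\PP\{H_{v'}>2Kt\}&\le\exp\E[\log F(\chi t)]\\
&=e^{p\gamma}\exp\E[\log(\chi^pF(\chi t))]\le e^{p\gamma}\,\E[\chi^pF(\chi t)] .
\end{align*}
Multiplying by $pt^{p-1}$ and integrating yields $\E[(H_{v'}/2K)^p]\le e^{p\gamma}\E[H_v^p]$.
\end{proof}

For the lower bound we match the runs of the faster motors to the spacing of a row of nodes. A vesicle that starts between nodes then needs about $n$ runs to drift into one. At the lower speed it has a fixed chance to do so in a single run.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c_1>0$ with the following property. Let $\Delta=\min(\theta,1-\theta)$ and $n\ge8/\Delta^2$. There is a target of $n$ equal, equally spaced intervals for which each of the following is achieved by some population of anterograde motors with $n$ bound states and exponential pauses.
\begin{itemize}
\item[(a)] With $\lceil\log_2n\rceil+1$ types, differing only in their mean pause, $c_1\Delta^2n\,\E[H_v]\le\E[H_{v'}]$ and $\E[H_v]<\infty$.
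\item[(b)] With one type, $c_1\Delta^2(n/\log n)\,\E[H_v]\le\E[H_{v'}]$ and $\E[H_v]<\infty$.
\item[(c)] With one type, the median of $H_{v'}$ is at least $c_1\Delta^2n$ times that of $H_v$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose the unit of length so that $v'=1$ and $v=\theta$, and let $A=\bigcup_{i=0}^{n-1}[i,i+\frac12]$. A run passes through $n$ stages of rate $n$, with $c=1$. Thus $Z=T$ has mean $1$ and variance $1/n$. For a type with mean pause $\mu\ge1$ and density $\rho=a/n$, we claim that
\begin{align}
\rho S_\theta(t)&\ge\frac{a\Delta}{16}\min\Big(1,\frac{t-2}\mu\Big)\quad\mbox{for } t\ge2,\label{eq:slow1}\\
\rho\,\frac{d}{dt}S_\theta(t)&\ge\frac{a\Delta}{8n\mu},\label{eq:slow2}\\
\rho S_1(t)&\le a\Big(\frac1{2\mu}+\frac t{n\mu}+8\sqrt{\frac t{n\mu}}\,\Big).\label{eq:fast}
\end{align}

Call a run \emph{typical} if $|T-1|\le\Delta/2$. By Chebyshev's inequality this has probability at least $1/2$. A typical run has $T\le2$ and $\theta T\in[\Delta/2,1-\Delta/2]$, so $|(A-\theta T)\setminus A|\ge n\Delta/2$. With probability at least $\frac14(1-e^{-(t-2)/\mu})$, a vesicle is off transport at time $0$, binds by time $t-2$, and makes a typical run. Since the integrand in \eqref{eq:S} is nonnegative and $1-e^{-y}\ge\frac12\min(1,y)$, we get \eqref{eq:slow1}.

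A typical run begun within $\Delta/2$ of the right end of $A$ leaves $A$ for good. So \eqref{eq:hazard} and $r\ge1/(2\mu)$ give \eqref{eq:slow2}.

For \eqref{eq:fast}, let $T_1,T_2,\dots$ be the durations of the runs begun after time $0$. Let $N$ count those begun by time $t$, so that $\E N=rt\le t/\mu$. Put
\[ V=\max_{k\le N}\Big|\sum_{i\le k}(T_i-1)\Big| . \]
The event $\{N\ge k\}$ is decided before the $k$th run, so Doob's inequality gives $\E V\le2\sqrt{t/(n\mu)}$. Up to a translation, $A-\cR_t$ lies in
\[ [-N-V,\,V]\ \cup\ \bigcup_{i=0}^{n-1}[i-V,\ i+\tfrac12+V], \]
whose length is at most $|A|+N+4nV$. A vesicle is on transport at time $0$ with probability at most $1/\mu$, and $|A|=n/2$. Now \eqref{eq:S} gives \eqref{eq:fast}.

(a) Take $a=32/\Delta$ and the mean pauses $\mu_j=2^ja$ for $0\le j\le J=\lceil\log_2n\rceil$. By \eqref{eq:slow1}, $\Lambda_\theta(t)\ge2(k+1)$ when $t\ge2+2^ka$ and $0\le k\le J$. By \eqref{eq:slow2}, the slope of $\Lambda_\theta$ is always at least $\Delta/(8n)$. Therefore
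\[ \E[H_\theta]\le2+a+\sum_{k=0}^{J-1}2^ka\,e^{-2(k+1)}+\frac{8n}\Delta e^{-2(J+1)}\le2a . \]
Summing \eqref{eq:fast} over the types gives $\Lambda_1(t)\le1+2t/n+28\sqrt{at/n}$. This is at most $2$ at $t=n/(900a)$. So $\E[H_1]\ge e^{-2}n/(900a)$, which proves (a).

(b) Take $a=\mu=(16/\Delta)\log n$. Then $\Lambda_\theta(t)\ge\Delta(t-2)/16$ on $[2,2+\mu]$, and $\Lambda_\theta(2+\mu)\ge\log n$. With \eqref{eq:slow2} this gives $\E[H_\theta]\le2+16/\Delta+8/\Delta\le25/\Delta$. By \eqref{eq:fast}, $\Lambda_1(n/(64a))\le2$, so $\E[H_1]\ge e^{-2}n/(64a)$.

(c) Take $a=32/\Delta$ and $\mu=4a$. Then $\Lambda_\theta(5a)\ge2>\log2$, while
\[ \Lambda_1\Big(\frac n{64a}\Big)\le\frac18+\frac1{256a}+\frac12<\log2 . \]
The ratio of the medians is thus at least $n/(320a^2)$.
\end{proof}

The slowly binding types in (a) guard against the event that no quickly binding vesicle is suitably placed. With one type we suppress that event by raising the density, and this is the source of the logarithm in (b).

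\section{Discussion}

The speed law of \cite{PMR} has two separate explanations. For one interval it is geometric, and it holds for any motor. For general targets it follows from detailed balance of the switching, and then it holds for the mean but not for every deadline. When both explanations are removed, regular runs can lock on to a periodic target. A run with $n$ bound states keeps its phase for at most about $n$ repetitions, and \eqref{eq:main} shows that this sets the worst delay for populations of renewal motors. Neither retrograde motion nor a heavy-tailed rebinding time of finite mean can make it worse.

Our examples are built to be extreme, and we do not claim that they occur in neurons. In Proposition \ref{prop:lower} the nodes fill half of the region and are one run length apart, whereas nodes of Ranvier are far sparser. The practical content lies in the upper bounds, which need no knowledge of the target. They do assume independent vesicles, rates that do not depend on position, and a vesicle density that is held fixed as the speed changes.

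Two gaps remain. For the mean and a single type of renewal motor, we have placed the worst slowdown only between orders $n/\log n$ and $n$. For Markov motors with $m$ states that can carry memory through a pause, Propositions \ref{prop:lower} and \ref{prop:markov} place it between orders $m$ and $m^2$. The proof of Proposition \ref{prop:compare} does not cover these motors, because the Fourier multipliers become matrices.

\end{document}
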